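# The STDP Curves of Calcium-Based Models of Synaptic Plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a calcium-based model of plasticity, the synaptic weight is driven by $h(C(t))$, where the trace $C$ jumps at pre- and post-synaptic spikes and decays exponentially in between. We ask which STDP curves, that is, responses to an isolated pair of spikes, are obtained when the readout $h$ is arbitrary. The problem turns out to be a cohomological equation over a circle map built from the two jumps.

For $\mathcal C^1$ jump maps with positive derivative, the exponential Hebbian curve is never obtained. For affine jump maps that do not commute, every curve vanishing at infinity with an exponentially decaying derivative is obtained up to an additive constant. For jumps of constant sizes $C_1,C_2$, the answer depends on the arithmetic of $\rho=C_2/(C_1+C_2)$. The curve determines $h$ on $(0,C_1+C_2)$ if and only if $\rho$ is irrational, and all smooth curves with compact support in $\mathbb R\setminus\{0\}$ are obtained if and only if $\rho$ is Diophantine. If one jump may be delayed and the parameters are free, every $\mathcal C^3$ curve decaying super-exponentially with its derivatives is obtained exactly, with isolated spikes having no effect.

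## 1. Introduction

The usual experimental summary of a plastic synapse is its *spike-timing dependent plasticity (STDP) curve*. It gives the change of weight caused by a pre-synaptic and a post-synaptic spike as a function of their lag $t=t_{\rm post}-t_{\rm pre}$. The data of Bi and Poo [1] are commonly represented by the exponential Hebbian curve

$$
\Psi_{\rm H}(t)=B_p\,e^{-\gamma_p t}\,\mathbf 1_{\{t>0\}}-B_d\,e^{\gamma_d t}\,\mathbf 1_{\{t<0\}},\qquad B_p,B_d,\gamma_p,\gamma_d>0. \tag{1}
$$

### 1.1. Two Classes of Plasticity Kernels

Robert and Vignoud [11] place the two main families of STDP rules in a single framework of *plasticity kernels*. A pair-based kernel takes the STDP curve as a parameter. A calcium-based kernel has the form $\Gamma_a(\mathrm dt)=h_a(C(t))\,\mathrm dt$, for potentiation ($a=p$) and depression ($a=d$), where

$$
\mathrm dC(t)=-\gamma C(t)\,\mathrm dt+C_1\,m_1(\mathrm dt)+C_2\,m_2(\mathrm dt) \tag{2}
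$$

and $m_1$, $m_2$ are the pre- and post-synaptic spike trains. Here the STDP curve is an output.

In [11] the functions $h_a$ need not be thresholds. Each family therefore has one free function, the curve for the first and $h=h_p-h_d$ for the second. Are these two descriptions equivalent on pairs of spikes? In other words, *which curves come from a calcium-based kernel, and does the curve determine the kernel?*

We study this question for Equation (2), for the state-dependent jumps allowed by the class $(\mathcal M)$ of [11], and for the discrete calcium model of that paper.

### 1.2. Calcium-Based STDP Curves in the Literature

The work we know of treats the direct problem, with a readout of prescribed shape. Shouval, Bear and Cooper [13] assume depression at moderate concentrations and potentiation at high ones, and find a second window of depression at positive lags. Rubin et al. [12] regard this window as an argument against detectors of the calcium level, and use the time course of calcium instead. Echeveste and Gros [4] recover the standard curve with two traces.

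The closest work is Graupner and Brunel [6]. With two thresholds and a delayed pre-synaptic influx, they obtain a catalogue of curve shapes. They also consider a non-linear summation of the influxes. We are not aware of an earlier study of the range of the map from readouts to curves, or of its injectivity.

Once the problem is reduced to a circle map, the tools are classical.

- Small divisors and Denjoy's argument can be found in Herman [8].
- The obstruction created by the jumps of a function over a rotation appears in Hellekalek and Larcher [7].
- The uniqueness statements for constant jumps amount to the periodicity theorem of Fine and Wilf [5].
- Johnstone and Raimondo [9] meet the same divisors in boxcar deconvolution.
- The Appendix uses the mode-locking intervals of Ding and Hemmer [3] and Bugeaud [2]; see also Laurent and Nogueira [10].

Our contribution is the reduction and its consequences for plasticity.

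### 1.3. Contributions

Let $T_1$ and $T_2$ be the maps applied to the concentration at pre- and post-synaptic spikes. They are assumed to be $\mathcal C^1$ with positive derivative. Section 2 glues $T_1$ and $T_2^{-1}$ into an injective circle map, whose range misses an arc of length $|\kappa|$, where $\kappa=T_2T_1(0)-T_1T_2(0)$.

Section 3 proves that no readout gives the curve (1). It also proves that, if isolated spikes have no effect, the curve cannot be positive at all positive lags and negative at all negative lags. No assumption on the shape of $h$ is needed.

Section 4 treats affine jumps with $\kappa\ne0$. The curve (1), and any curve with similar decay, is then obtained *up to an additive constant*, by a readout which is unique on the concentrations reached by a pair.

Section 5 treats Equation (2), for which the circle map is a rotation. For almost every ratio $C_1/C_2$, three boundary conditions characterize the attainable curves among those that are $\mathcal C^3$ in $e^{-\gamma|t|}$ on each side of $0$. This characterization fails for rational and Liouville ratios. We then show that the delay of [6] makes every rapidly decaying $\mathcal C^3$ curve attainable, for suitable parameters.

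Section 6 treats the discrete model, where irrationality is replaced by coprimality. The Appendix counts the thresholds of the readout in an example.

All results concern one trace, isolated pairs of spikes and additive updates of the weight. The readouts we construct are in general not of the two-threshold form.

## 2. The STDP Curve of a Calcium-Based Kernel

### 2.1. Definitions and Notations

The trace starts from $C(0)=0$ and satisfies, with $\gamma>0$,

$$
\mathrm dC(t)=-\gamma C(t)\,\mathrm dt+\sum_{i=1,2}\big(T_i(C(t-))-C(t-)\big)\,m_i(\mathrm dt).
$$

**Assumptions A.**

1. *Influx.* For $i=1,2$, the map $T_i$ is continuous on $\mathbb R_+$ and $\mathcal C^1$ on $(0,\infty)$, with $T_i'>0$ and $C_i:=T_i(0)>0$.
2. *Readout.* The function $h:\mathbb R_+\to\mathbb R$ is Borel, $h(0)=0$, and $\varphi(z):=h(z)/(\gamma z)$ is integrable on every bounded interval.

These assumptions hold throughout Sections 2 to 5. With $h_p=h^+$ and $h_d=h^-$, the kernels $h_a(C(t))\,\mathrm dt$ are of class $(\mathcal M)$. The influx is *affine* if $T_i(z)=a_iz+C_i$ with $a_i>0$. It is *additive* if $a_1=a_2=1$, which is Equation (2).

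Set $H(z)=\int_0^z\varphi(u)\,\mathrm du$. A free decay of the trace from $z$ to $z'$ contributes $H(z)-H(z')$ to $\int h(C(t))\,\mathrm dt$. The effects of isolated spikes are therefore

$$
s_1=H(C_1),\qquad s_2=H(C_2).
$$

**Definition 1.** For $t\neq0$, the *STDP curve* $\Phi_h(t)$ is the value of $\int_0^\infty h(C(u))\,\mathrm du$ when there is one spike of each type and $t_{\rm post}-t_{\rm pre}=t$. A function of the form $\Phi_h$ is called a *calcium curve*.

For the additive weight dynamics of [11], with filtering rate $\alpha$ and started at rest, the total change of the weight is $\Phi_h(t)/\alpha$.

We parametrize a lag by the concentration that the second spike finds. The *profiles* of a function $\Psi$ on $\mathbb R\setminus\{0\}$ are

$$
f_+(x)=\Psi\Big(\tfrac1\gamma\ln\tfrac{C_1}{x}\Big),\quad 0<x<C_1,\qquad
f_-(y)=\Psi\Big(-\tfrac1\gamma\ln\tfrac{C_2}{y}\Big),\quad 0<y<C_2 .
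$$

We call $\Psi$ *admissible* if its profiles extend to absolutely continuous functions on the closed intervals, with $f_+(0)=f_-(0)$.

Adding the contributions of the two decays shows that the profiles of $\Phi_h$ are

$$
f_+(x)=s_1-H(x)+H(T_2x),\qquad f_-(y)=s_2-H(y)+H(T_1y). \tag{3}
$$

Hence $\Phi_h$ is admissible, and

$$
\Phi_h(\pm\infty)=s_1+s_2,\qquad \Phi_h(0+)=H(T_2C_1),\qquad \Phi_h(0-)=H(T_1C_2). \tag{4}
$$

Finally, define

$$
\kappa=T_2C_1-T_1C_2,\qquad L=\max(T_2C_1,T_1C_2).
$$

The curve depends only on the restriction of $h$ to $(0,L)$. Uniqueness of a readout always means uniqueness almost everywhere on this interval, and norms of $\varphi$ are taken on it.

### 2.2. A Circle Map

Exchanging the indices $1$ and $2$ and replacing $h$ by $-h$ changes $\kappa$ into $-\kappa$ and $\Phi_h(t)$ into $-\Phi_h(-t)$. The theorems below are invariant under this operation, so we assume $\kappa\ge0$ in the proofs. On $I=[0,L)$, define

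$$
F(z)=\begin{cases}T_1z,&0\le z<C_2,\\ T_2^{-1}z,&C_2\le z<L.\end{cases}
$$

The two branches have images $[C_1,L-\kappa)$ and $[0,C_1)$. Thus $F$ is a bijection from $I$ onto $I\setminus J$, where $J=[L-\kappa,L)$ is the *gap*.

For $u\in L^1(I)$, let $Pu=(u\circ F)\,F'$. By change of variables, for any Borel set $A\subset I$,

$$
\int_A Pu=\int_{F(A)}u,\qquad \|P^nu\|_1=\int_{F^n(I)}|u|. \tag{5}
$$

**Lemma 2 (Cohomological Equation).** *Let $\Psi$ be admissible, with profiles $f_\pm$, and set*

$$
r=-f_-'\ \text{ on }(0,C_2),\qquad r=(f_+'\circ F)\,F'\ \text{ on }(C_2,L).
$$

*Then $\Phi_h-\Psi$ is constant if and only if*

$$
\varphi-P\varphi=r\quad\text{a.e. on } I. \tag{6}
$$

*Proof.* Two admissible functions differ by a constant exactly when their profiles have the same derivatives almost everywhere. By (3), this means

$$
\varphi(T_1y)\,T_1'(y)-\varphi(y)=f_-'(y),\qquad \varphi(T_2x)\,T_2'(x)-\varphi(x)=f_+'(x).
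$$

The first relation is (6) on $(0,C_2)$. The second, divided by $T_2'(x)$ and taken at $x=F(z)$, is (6) on $(C_2,L)$. ∎

## 3. Hebbian Curves

**Theorem 3.** *Under Assumptions A, the following hold.*

*(a) If $\Phi_h'<0$ almost everywhere, then $\kappa\ne0$ and $\kappa h>0$ a.e. on $(0,L)$. Consequently $\Phi_h$ has the sign of $\kappa$ at every lag. In particular, the curve (1) is not a calcium curve.*

*(b) If $s_1=s_2=0$, it is impossible that $t\,\Phi_h(t)>0$ for all $t\neq0$.*

*Proof.* (a) Apply Lemma 2 with $\Psi=\Phi_h$. The hypothesis gives $f_+'>0$ and $f_-'<0$, so $r>0$ a.e.

The sets $F^n(I)$ decrease to a set $\Lambda$, and $F(\Lambda)=\Lambda$ because $F$ is injective. Integrating (6) over $\Lambda$ and using (5) gives $\int_\Lambda r=0$. Hence $\Lambda$ is Lebesgue-null. This excludes $\kappa=0$, for which $\Lambda=I$.

By (5) again, $\|P^n\varphi\|_1\to0$. Iterating (6) yields

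$$
\varphi=\sum_{n\ge0}P^nr>0\quad\text{a.e.}
$$

So $H$ is increasing on $[0,L]$, and both expressions in (3) are positive. The curve (1) has a negative derivative off $0$ and takes both signs, so it is excluded.

(b) Suppose that $t\,\Phi_h(t)>0$ for all $t\ne0$. With $s_1=s_2=0$, Relation (3) gives

$$
H(F(z))<H(z)\qquad\text{for } z\in(0,L)\setminus\{C_2\}. \tag{7}
$$

The minimum of $H$ on $[0,L]$ can thus be attained only at $0$, $C_2$ or $L$. We have $H(0)=H(C_2)=0$ and $H(L)=\Phi_h(0+)\ge0$. Therefore $H>0$ on $(0,L)\setminus\{C_2\}$.

The two points $C_1<L-\kappa$ of $(0,L]$ satisfy $H(C_1)=0$ and $H(L-\kappa)=\Phi_h(0-)\le0$. They must be $C_2$ and $L$. Hence $C_1=C_2$, $\kappa=0$ and $H(L)=0$.

The maximum of $H$ is then attained at some $z^*\in(0,L)\setminus\{C_2\}$. As $F$ is now onto, $z^*=F(z)$ for some $z\in I$. Since $F(0)=C_2$ and $F(C_2)=0$, we have $z\notin\{0,C_2\}$. Relation (7) gives $H(z)>H(z^*)$, a contradiction. ∎

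**Remarks.**

1. Replacing $h$ by $-h$ gives the anti-Hebbian statements.
2. The theorem also covers a non-linear decay $\mathrm dC=-v(C)\,\mathrm dt$, with $v$ locally Lipschitz, $v(0)=0$ and $v>0$ elsewhere, and with $\varphi=h/v$ in Assumption A-2. The coordinate $\exp\big(\gamma\int_1^z\mathrm dy/v(y)\big)$ makes this decay exponential.
3. The obstruction is specific to one trace. Let $z_1$ and $z_2$ be separate pre- and post-synaptic traces, with unit jumps and decay rate $\gamma$. The readout $\gamma\max(z_1,z_2)\,\Psi\big(\gamma^{-1}\ln(z_2/z_1)\big)$, set to $0$ on the axes and the diagonal, gives any prescribed curve $\Psi$.

## 4. Affine Influx

For affine jumps, $\kappa=(a_2-1)C_1-(a_1-1)C_2$, and $\kappa=0$ exactly when $T_1$ and $T_2$ commute. A typical case with $\kappa>0$ is $a_1=1<a_2$, where the post-synaptic influx grows with the calcium already present. Put

$$
\Theta=\max\big(a_1a_2,\,(a_1a_2)^{-1}\big),\qquad c_*=\min(C_1,C_2,a_2C_1,a_1C_2).
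$$

One branch of $F$ may be expanding. The next lemma, a version of Denjoy's argument, shows that a gap of any size makes the iterates contract.

**Lemma 4.** *If the influx is affine and $\kappa>0$, the numbers $\mu_n=\sup_I(F^n)'$ decay geometrically, and $\sum_{n\ge0}\mu_n\le\Theta L/\kappa$.*

*Proof.* Let $\nu_n(z)$ be the number of indices $0\le k<n$ with $F^k(z)\ge C_2$. Then

$$
(F^n)'(z)=a_1^n\,(a_1a_2)^{-\nu_n(z)}.
$$

Define $\tilde F=F+L\,\mathbf 1_{[C_2,L)}$ on $I$, and extend it by $\tilde F(z+L)=\tilde F(z)+L$. This function is increasing on $\mathbb R$, and $\nu_n(z)=\lfloor\tilde F^n(z)/L\rfloor$ for $z\in I$.

Since $\tilde F^n(0)\le\tilde F^n(z)<\tilde F^n(0)+L$, the function $\nu_n$ takes at most two values, which are consecutive. Hence

$$
\mu_n\le\Theta\inf_I(F^n)'\le\Theta\,|F^n(J)|/\kappa .
$$

The sets $F^n(J)$, $n\ge0$, are disjoint, because $F$ is injective and $J$ does not meet $F(I)$. Summing over $n$ gives the bound. A submultiplicative sequence tending to $0$ decays geometrically. ∎

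**Theorem 5.** *Assume that the influx is affine and $\kappa\ne0$. Let $\Psi$ be $\mathcal C^1$ on $\mathbb R\setminus\{0\}$, with $\Psi(\pm\infty)=0$ and $|\Psi'(t)|\le Ke^{-\varepsilon|t|}$ for some $K,\varepsilon>0$. There is a unique readout $h$ such that $\Phi_h-\Psi$ is constant. If $\varepsilon\ge\gamma$, it satisfies*

$$
\frac{|\Psi(0+)-\Psi(0-)|}{|\kappa|}\ \le\ \|\varphi\|_\infty\ \le\ \frac{\Theta LK}{\gamma c_*\,|\kappa|}. \tag{8}
$$

*Proof.* We have $f_\pm'(x)=O(x^{\varepsilon/\gamma-1})$. So $\Psi$ is admissible and $r\in L^p(I)$ for some $p>1$. By (5) and Hölder's inequality,

$$
\|P^nr\|_1\le\|r\|_p\,(L\mu_n)^{1-1/p}.
$$

By Lemma 4, the series $\varphi=\sum_{n\ge0}P^nr$ converges in $L^1$. It solves (6).

The difference $u$ of two solutions satisfies $u=P^nu$ for all $n$. It vanishes by (5), since $|F^n(I)|\le L\mu_n\to0$. Lemma 2 now gives existence and uniqueness.

If $\varepsilon\ge\gamma$, then $\|r\|_\infty\le K/(\gamma c_*)$ and $\|P^nr\|_\infty\le\mu_n\|r\|_\infty$, which gives the upper bound. The lower bound follows from $\Psi(0+)-\Psi(0-)=\int_J\varphi$, a consequence of (4). ∎

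Any non-commutation of affine jumps is therefore enough to reproduce the shape of the curve (1), but Theorem 3 shows that the resulting curve lies on one side of $0$. The offset can be cancelled by a constant change at each pre-synaptic spike, that is, by a term $D_{a,1}\,m_1(\mathrm dt)$ in the notation of [11]. With this term, (1) is obtained exactly. When $\kappa=0$ no such term helps, since the curve is continuous at $0$ by (4).

## 5. Additive Influx

In this section $T_i(z)=z+C_i$, so that $\kappa=0$ and $L=C_1+C_2$.

### 5.1. A Sum Rule

The following identity is a quantitative form of Theorem 3(b). The readout does not appear in it.

**Proposition 6.** *For an additive influx, the averages $A_\pm=\gamma\int_0^\infty\Phi_h(\pm t)\,e^{-\gamma t}\,\mathrm dt$ satisfy*

$$
C_1(A_+-s_1)=C_2(A_--s_2). \tag{9}
$$

*Proof.* We have $C_1A_+=\int_0^{C_1}f_+$. By (3), the left-hand side of (9) equals

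$$
\int_0^{C_1}\big(H(x+C_2)-H(x)\big)\,\mathrm dx=\int_0^LH-\int_0^{C_1}H-\int_0^{C_2}H .
$$

This expression is symmetric in the two indices. ∎

### 5.2. Small Divisors

Identify $I$ with the circle $\mathbb R/L\mathbb Z$. Then $F^{-1}$ is the rotation by $C_2$, with rotation number $\rho=C_2/L$. Equation (6) becomes

$$
\varphi(x+C_2)-\varphi(x)=\psi(x),\qquad
\psi(x)=\begin{cases}f_+'(x),&0<x<C_1,\\ -f_-'(x-C_1),&C_1<x<L.\end{cases} \tag{10}
$$

Adding a constant $c$ to $\varphi$ adds $cL$ to $\Phi_h$. Hence an admissible function is a calcium curve if and only if (10) has a solution in $L^1$.

Let $\omega=2\pi/L$, $\zeta=e^{2\pi i\rho}$ and $\hat u(n)=\int_0^Lu(x)e^{-i\omega nx}\,\mathrm dx$. Equation (10) is equivalent to

$$
(\zeta^n-1)\,\hat\varphi(n)=\hat\psi(n),\qquad n\in\mathbb Z. \tag{11}
$$

Writing $\|x\|$ for the distance from $x$ to $\mathbb Z$, we have $4\|n\rho\|\le|\zeta^n-1|\le2\pi\|n\rho\|$.

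We say that $\rho$ is of *type $\sigma$* if $\inf_{n\ge1}n^\sigma\|n\rho\|>0$, and *Diophantine* if it is of some finite type. Quadratic irrationals are of type $1$, and almost every number is of type $\sigma$ for all $\sigma>1$.

A function $\Psi$ is *regular* if its profiles extend to $\mathcal C^3$ functions on the closed intervals.

**Theorem 7.** *Assume that the influx is additive.*

*(a) The curve $\Phi_h$ determines the readout $h$ if and only if $\rho$ is irrational.*

*(b) For any $\rho$, a regular calcium curve satisfies*

$$
f_+(0)=f_-(0),\qquad f_+(C_1)=f_-(C_2),\qquad f_+'(C_1)-f_+'(0)=f_-'(C_2)-f_-'(0). \tag{12}
$$

*Conversely, if $\rho$ is of type $\sigma<2$, every regular function satisfying (12) is the curve of a continuous readout.*

*(c) All $\mathcal C^\infty$ functions with compact support in $\mathbb R\setminus\{0\}$ are calcium curves if and only if $\rho$ is Diophantine.*

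*(d) If $\rho$ is irrational, every continuous function on $\mathbb R$ vanishing at infinity is a uniform limit of curves whose readouts are finite linear combinations of thresholds $\mathbf 1_{\{z\ge\theta\}}$, $\theta>0$.*

*Proof.* (a) Let $\rho$ be irrational and $\Phi_h=0$. By (11), $\varphi$ is a constant $c$. Then $\Phi_h=cL$, so $c=0$. If $\rho=p/q$, take $\varphi(x)=\sin(\omega qx)$. Then $H$ has periods $C_1$ and $C_2$, and $\Phi_h=0$ by (3).

(b) For a regular function, $\psi$ is piecewise $\mathcal C^2$ on the circle. Its jumps at $0$ and $C_1$ are

$$
j_0=f_+'(0)+f_-'(C_2),\qquad j_1=-f_-'(0)-f_+'(C_1).
$$

The third condition in (12) is $j_0+j_1=0$. Since $e^{-i\omega nC_1}=\zeta^n$, two integrations by parts give

$$
i\omega n\,\hat\psi(n)=j_0+j_1\zeta^n+O(1/|n|). \tag{13}
$$

*Necessity.* The first two conditions follow from (4). By Dirichlet's theorem, there are infinitely many $n\ge1$ with $\|n\rho\|\le1/n$. Along these integers, $\zeta^n\to1$, and (11) gives $|n\hat\psi(n)|\le2\pi|\hat\varphi(n)|$. This tends to $0$ by the Riemann–Lebesgue lemma. Relation (13) then gives $j_0+j_1=0$.

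*Sufficiency.* The first two conditions give admissibility and $\hat\psi(0)=0$. The third condition and (13) give, for $n\neq0$,

$$
\frac{\hat\psi(n)}{\zeta^n-1}=\frac{j_1}{i\omega n}+O\Big(\frac1{n^2\|n\rho\|}\Big).
$$

The first term is the Fourier coefficient of $x\mapsto-j_1x/L$ on $[0,L)$.

The second term is summable. Indeed, modulo $1$, the points $n\rho$ with $N\le n<2N$ are at distance at least $cN^{-\sigma}$ from each other and from $0$, for some $c>0$. Hence

$$
\sum_{N\le n<2N}\frac{1}{n^2\|n\rho\|}\le\frac{2N^{\sigma-2}}{c}\sum_{k=1}^N\frac1k ,
$$

and the right-hand side is summable over dyadic $N$.

Equation (10) thus has a real solution which is the sum of a linear function and an absolutely convergent Fourier series. It is continuous on $[0,L]$, and we extend it continuously beyond $L$.

(c) For such a function, $\psi$ is $\mathcal C^\infty$ on the circle and has mean $0$. If $\rho$ is Diophantine, the coefficients $\hat\psi(n)/(\zeta^n-1)$ decay faster than any power, so (10) has a solution.

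Conversely, suppose that all these functions are calcium curves. Let $E$ be the Fréchet space of complex $\mathcal C^\infty$ functions supported in $[C_1/3,2C_1/3]$. For $f\in E$, apply (11) to the curves with $f_-=0$ and $f_+=\operatorname{Re}f$ or $\operatorname{Im}f$. Since $\hat\varphi$ is bounded, there is a constant $c_f$ such that

$$
|\hat f(n)|\le c_f\,\|n\rho\|,\qquad n\ge1 .
$$

Fix $\chi\in E$ with integral $1$ and set $\chi_n(x)=\chi(x)e^{i\omega nx}$, so that $\hat\chi_n(n)=1$. Taking $f=\chi_n$ shows that $\|n\rho\|\neq0$.

The continuous linear forms $f\mapsto\hat f(n)/\|n\rho\|$ are pointwise bounded on $E$. By the Banach–Steinhaus theorem, they are all bounded by $c\|f\|_{\mathcal C^k}$ for some $c$ and $k$. Taking $f=\chi_n$ again gives $1\le c'n^k\|n\rho\|$, so $\rho$ is Diophantine.

(d) By density, we may assume that the target is $\mathcal C^1$ with compact support. It is then admissible, and $\psi$ is integrable with mean $0$. Approximate $\psi$ in $L^1$ by a real trigonometric polynomial $\psi_0$ of mean $0$.

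Since $\rho$ is irrational, (10) can be solved with right-hand side $\psi_0$. After adjusting the constant, we obtain a calcium curve within $\|\psi-\psi_0\|_1$ of the target, uniformly.

Finally, (3) gives $\sup|\Phi_h|\le2\|\varphi\|_1$, and step functions vanishing near $0$ are dense in $L^1((0,L),\mathrm dz/z)$. ∎

**Remarks.**

1. If $f_\pm'(0)=0$, which means that the curve reaches its limit faster than the trace decays, the last condition in (12) reads
$$
C_2\,\Psi'(0+)+C_1\,\Psi'(0-)=0. \tag{14}
$$
The two slopes at the origin then both vanish or have opposite signs.
2. The hypothesis $s_1=s_2=0$ cannot be dropped from Theorem 3(b). The profiles $f_+(x)=x^2(C_1-x)^2$ and $f_-(y)=-y^2(C_2-y)^2$ satisfy (12) and have the Hebbian signs.

### 5.3. Delayed Influx

For $D\ge0$, let the pre-synaptic jump occur $D$ units of time after the spike, as in [6]. For $D<0$, delay the post-synaptic jump by $|D|$ instead. This is still a plasticity kernel, and its STDP curve is $t\mapsto\Phi_h(t-D)$.

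Such a curve is continuous away from $D$. For the curve (1) this forces $D=0$, so (1) remains unattainable. For smooth, rapidly decaying curves, the delay removes all obstructions.

**Theorem 8.** *Let $\Psi\in\mathcal C^3(\mathbb R)$, and assume that $\Psi$ and its first three derivatives are $O(e^{-c|t|})$ for every $c>0$. There exist a delay $D\in\mathbb R$, constants $\gamma,C_1,C_2>0$ and a continuous readout $h$ such that, for the additive influx,*

$$
\Phi_h(t-D)=\Psi(t)\ \text{ for all } t\ne D,\qquad s_1=s_2=0 .
$$

*In any representation of $\Psi$ with a delayed additive influx, $\Psi'(D)=0$.*

*Proof.* For all values of the parameters, $\Psi(D+\cdot)$ is regular and $f_\pm(0)=f_\pm'(0)=0$, by the decay assumption. The first two conditions of (12) hold. By (14), the third one is $\Psi'(D)=0$. This proves the last assertion.

For existence, let $D$ be a point where $|\Psi|$ is maximal. Then $\Psi'(D)=0$, so (12) holds for all $\gamma$, $C_1$ and $C_2$.

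Suppose first that $\Psi(D+\cdot)$ is even. Take $\gamma=C_1=C_2=1$, so that $f_+=f_-=:f$. Define $H=0$ on $[0,1]$ and $H(1+x)=f(x)$ for $0\le x\le1$. Then $H$ is $\mathcal C^1$, $s_1=s_2=0$, and (3) gives the required curve.

Otherwise $\Psi(D)\neq0$. Define

$$
A_\pm(\gamma)=\gamma\int_0^\infty\Psi(D\pm t)\,e^{-\gamma t}\,\mathrm dt,\qquad
\rho(\gamma)=\frac{A_+(\gamma)}{A_+(\gamma)+A_-(\gamma)} .
$$

Both averages tend to $\Psi(D)$ as $\gamma\to\infty$. On some half-line, $\rho(\gamma)$ is therefore continuous, takes values in $(0,1)$, and tends to $1/2$.

It is not constant there, since otherwise $A_+=A_-$ and uniqueness of Laplace transforms would make $\Psi(D+\cdot)$ even. Its range thus contains an interval. Choose $\gamma$ such that $\rho(\gamma)$ is a quadratic irrational, and set $C_2=\rho(\gamma)$ and $C_1=1-\rho(\gamma)$.

Theorem 7(b) gives a continuous readout with $\Phi_h=\Psi(D+\cdot)$. By (4), $s_1+s_2=0$. By construction $C_1A_+=C_2A_-$, so Proposition 6 gives $C_1s_1=C_2s_2$. Hence $s_1=s_2=0$. ∎

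For example, the Hebbian curve $te^{-t^2}$ is obtained with $s_1=s_2=0$. By Theorem 3(b), this is impossible without a delay, for any influx satisfying Assumptions A.

## 6. The Discrete Calcium Model

In the discrete model of [11, Section 4], $C_1$ and $C_2$ are positive integers. A spike of type $i$ adds $C_i$ quanta of calcium, and the quanta have independent exponential lifetimes with parameter $\gamma$.

Let $L=C_1+C_2$. A readout is a vector $(h(1),\dots,h(L))$, with $h(0)=0$. The curve $\Phi_h(t)$ is now the *expectation* of the integral of Definition 1.

Let $V$ be the space of curves of the form $\Psi(\pm t)=Q_\pm(e^{-\gamma t})$, $t>0$, where $Q_+$ and $Q_-$ are polynomials of degrees at most $C_1$ and $C_2$ which agree at $0$ and at $1$. This space has dimension $L$.

**Proposition 9.** *The linear map $h\mapsto\Phi_h$ takes values in $V$, and its kernel has dimension $\gcd(C_1,C_2)-1$. It is a bijection onto $V$ if and only if $C_1$ and $C_2$ are coprime. If $s_1,s_2$ are the mean effects of isolated spikes, then*

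$$
(C_1+1)\int_0^1Q_+-(C_2+1)\int_0^1Q_-=C_1s_1-C_2s_2 . \tag{15}
$$

*In particular, Theorem 3(b) holds for the discrete model.*

*Proof.* Put $\varphi(k)=h(k)/(\gamma k)$ and $H(n)=\sum_{k=1}^n\varphi(k)$. A free decay from $n$ spends a mean time $1/(\gamma k)$ at each level $1\le k\le n$. Its mean contribution is therefore $H(n)$, and $s_i=H(C_i)$.

For $t>0$, the second spike finds a binomial number $B$ of quanta, with parameters $(C_1,e^{-\gamma t})$. By the Markov property,

$$
\Phi_h(t)=\mathbb E\big[s_1-H(B)+H(B+C_2)\big].
$$

The case $t<0$ is symmetric. The coefficients of $Q_+$ and $Q_-$ in the Bernstein bases are thus

$$
u_k=s_1-H(k)+H(k+C_2),\quad 0\le k\le C_1,\qquad v_k=s_2-H(k)+H(k+C_1),\quad 0\le k\le C_2 .
$$

Since $u_0=v_0$ and $u_{C_1}=v_{C_2}=H(L)$, the curve belongs to $V$.

Taking differences in $k$, we see that all these coefficients vanish if and only if $H(L)=0$ and $\varphi$, viewed on $\mathbb Z/L\mathbb Z$, is invariant under translation by $C_2$. This translation has $\gcd(C_1,C_2)$ orbits, which gives the dimension of the kernel.

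Each Bernstein basis polynomial of degree $n$ has integral $1/(n+1)$. The left-hand side of (15) is therefore $\sum u_k-\sum v_k$. With

$$
S=\sum_{k=0}^LH(k)-\sum_{k=0}^{C_1}H(k)-\sum_{k=0}^{C_2}H(k),
$$

we have $\sum u_k=(C_1+1)s_1+s_2+S$ and $\sum v_k=(C_2+1)s_2+s_1+S$. This gives (15). ∎

## Appendix A. The Number of Thresholds

By (8), a nearly additive influx needs a large readout to reproduce the shape of the curve (1). We show on an example that it also typically needs many thresholds. Take $\gamma_p=\gamma_d=\gamma$ in (1), and

$$
T_1(z)=z+1,\qquad T_2(z)=bz+c,\qquad b=1+\kappa>1,\quad 0<c<1 .
$$

Then $L=b+c$. Let $h(z)=\gamma z\varphi(z)$ be the readout given by Theorem 5.

**Proposition 10.** *For each $\kappa>0$ and almost every $c$, the function $\varphi$ is a non-increasing step function on $(0,L)$, with a finite number $N$ of jumps. If $c$ is uniform on $(0,1)$, then, as $\kappa\to0$, the variable $\kappa N/L$ converges in distribution to the law with density*

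$$
\frac6{\pi^2}\,\frac{x}{e^x-1},\qquad x>0 .
$$

*Proof.* Let $z_1=c$, and $z_{n+1}=F^{-1}(z_n)$ as long as $z_n\notin J$. Suppose that the sequence stops at $z_N\in J$. Its terms are distinct and non-zero, since otherwise it would be periodic.

The functions $r$ and $F'$ are constant on $[0,c)$ and on $[c,L)$. Each $P^nr$, and hence $\varphi$, is therefore constant on every component of $(0,L)\setminus\{z_1,\dots,z_N\}$.

By (6), the jump of $\varphi$ at $z_{n+1}$ is $F'(z_{n+1})$ times its jump at $z_n$. So all these jumps have the same sign. They are negative, because $\varphi(y+1)-\varphi(y)=-B_d/c$ on $(0,c)$. Thus $\varphi$ has exactly $N$ jumps.

To compute $N$, note that $F^{-1}$ sends $x\in[0,1)$ to $bx+c$, and $z\in[1,1+c)$ to $z-1$. Consider the continuous non-decreasing circle lift

$$
G(x)=\lfloor x\rfloor+c+\min(b\{x\},1).
$$

The successive visits of $(z_n)$ to $[0,1)$ are the fractional parts of $G^k(0)$, $k\geq1$, until one of them is at least $1/b$. The next point is then in $J$.

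The intervals that follow are those of [2, 3]; we include the computation of their lengths. For coprime integers $1\le p\le q$, let

$$
U_{p,q}=\{c\in(0,1):\ p-1+1/b<G^q(0)<p\}.
$$

This is an interval, since $c\mapsto G^q(0)$ increases continuously from $0$ to $q$. On it, $G^{q+1}(0)=G(0)+p$, so the rotation number of $G$ is $p/q$. In particular, these intervals are disjoint.

For $c\in U_{p,q}$ and $1\le k<q$, the point $G^k(0)$ is not in $\mathbb Z+[1/b,1]$, since the rotation number would otherwise belong to $k^{-1}\mathbb Z$. The orbit of $0$ under $F^{-1}$ therefore reaches $J$ after $q+1$ upward steps and $p-1$ downward steps. Hence $N=p+q$.

For the same reason, $c\mapsto G^q(0)$ has slope $(b^q-1)/(b-1)$ on $U_{p,q}$, and so

$$
|U_{p,q}|=\frac{\kappa^2}{b\,(b^q-1)} .
$$

Let $\operatorname{tot}$ denote Euler's totient function. Lambert's identity $\sum_{q\ge1}\operatorname{tot}(q)/(b^q-1)=b/\kappa^2$ shows that the total length of the intervals is $1$. This proves the first assertion.

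For uniform $c$, the pair $(p,q)$ is thus defined almost surely. Using $\sum_{n\le Q}\operatorname{tot}(n)/n\sim6Q/\pi^2$, we obtain, for $x>0$,

$$
\mathbb P(\kappa q\le x)=\frac\kappa b\sum_{n\le x/\kappa}\frac{\operatorname{tot}(n)}{n}\,\frac{\kappa n}{(1+\kappa)^n-1}
\ \longrightarrow\ \frac6{\pi^2}\int_0^x\frac{u\,\mathrm du}{e^u-1}.
$$

Finally, $0\le G(y)-y-c\le\kappa$ for all $y$, so $|p/q-c|\le\kappa$. Therefore $N/(Lq)\to1$ uniformly as $\kappa\to0$, which completes the proof. ∎
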